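\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Xb}{\overline{X}}

\title{A short proof of the limit theorems for restricted mean job tenure estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compensation for discrimination in promotion depends on how long a plaintiff would have held the higher rank. Pan and Gastwirth (2013) estimate this duration from two Cox models and state that the estimator is strongly consistent and asymptotically normal. Both results are proved here directly, without prior Cox model asymptotics, empirical processes, continuous-time martingales or uniform laws of large numbers. The proof combines a strong law for symmetric averages, a variance bound obtained by deleting one employee, and a maximal inequality for the size of the risk set. The assumptions are the original ones: independent and identically distributed records, noninformative censoring, bounded covariates, finite cumulative baseline hazards and nonsingular information. Two requirements implicit in the original statement are written out. The probability of being at risk must be positive almost everywhere on the period used for prediction and, for normality, the integrals entering the asymptotic variance must be finite. That probability need not be bounded away from zero. One term of the published variance formula is corrected.
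\end{abstract}

\section{Introduction}

An employee who was unlawfully denied promotion is owed the pay that fair treatment would have brought. Motivated by \textit{Alexander v.\ Milwaukee}, Pan and Gastwirth (2013) fitted proportional hazards models [Cox (1972)] to the promotions and retirements of police officers, and combined them to estimate the mean time a plaintiff would have served as a captain. Their Theorem 1 gives strong consistency. Their Theorem 2 gives the normal limit on which the reported standard errors rest.

Their proof imports the large-sample theory of the Cox model and then appeals to empirical processes. Earlier work on restricted mean lifetimes [Zucker (1998); Chen and Tsiatis (2001)] builds on the same Cox model theory, where most of the difficulty lies. Andersen and Gill (1982) developed it from Lenglart's inequality, a martingale central limit theorem and uniform convergence of the risk set averages. Hjort and Pollard (1993) gave the shortest treatment of the regression coefficient that we know, using convexity together with counting process martingales. The other established route uses empirical processes. It was taken by Lin, Wei, Yang and Ying (2000) for covariates of bounded variation, and by Lopuha\"a and Nane (2013) for the Breslow estimator with fixed covariates. The usual conditions on both routes keep the probability of being at risk away from zero. The conditions of Pan and Gastwirth provide neither this bound nor any regularity of the covariate paths.

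The proof below rests on two observations. First, the estimators evaluate the risk set averages only at event times. By symmetry it suffices to study them at the event time of one employee, where the ordinary strong law applies. Second, a restricted mean is an integral over time. Its expansion needs only one scalar linear term for each model and a mean square bound on the remainder. No random process has to be shown to converge.

The devices that carry this out have earlier sources. Lemma 2 applies the dominated convergence theorem for conditional expectations [Blackwell and Dubins (1962)], also called Hunt's lemma, to exchangeable $\sigma$-fields. Stute and Wang (1993) used reverse supermartingales to prove a strong law for censored data. Lemma 3 is the ``double centering'' argument of Chen, Syrgkanis and Austern (2022), who trace it to work on cross-validation and the Efron--Stein inequality. The use of concavity follows Andersen and Gill (1982) and Hjort and Pollard (1993). Our contribution is to show that these devices, with the dominating function of Lemma 1, give a complete short proof.

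Section 2 defines the estimators and Section 3 states the theorems. Section 4 discusses the conditions and the variance formula. The Appendix contains the proofs.

\section{Models and estimators}

Events are counted on $I=[\tau_0,\tau_1]$, and integrals without limits are over $I$. For employee $j=1,\ldots,n$, let $N_j^P$ count the observed promotion, if any. Let $Y_j^P(t)$ indicate that the employee has become a lieutenant by time $t$ and has not been promoted, retired or been censored before $t$. Let $X_j(t)$ be the covariate vector. The corresponding quantities for retirement are $N_j^R$, $Y_j^R$ and $Z_j$. Each counting process has at most one jump, which occurs while the employee is at risk. All processes are jointly measurable, and $O_j$ denotes the record of employee $j$.

The promotion and retirement hazards of eligible employees are
\[
e^{\beta_0'X_j(t)}\,d\Lambda_0^P(t)\qquad\text{and}\qquad e^{\theta_0'Z_j(t)}\,d\Lambda_0^R(t).
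\]
We give definitions for promotion. Those for retirement follow on replacing $P,X,x,\beta,p$ by $R,Z,z,\theta,r$. The estimator $\widehat\beta$ is a measurable root, when one exists, of
\[
\sum_j\int\{X_j(t)-\Xb(t;\beta)\}\,dN_j^P(t)=0,\qquad
\Xb(t;\beta)=\frac{\sum_jY_j^P(t)e^{\beta'X_j(t)}X_j(t)}{\sum_jY_j^P(t)e^{\beta'X_j(t)}} .
\]
The Breslow estimator is $d\widehat\Lambda_0^P=\sum_jdN_j^P/\sum_jY_j^Pe^{\widehat\beta'X_j}$. Ratios with zero denominator are set to zero.

A plaintiff is described by nonrandom bounded covariate paths $\tilde x,\tilde z$ and by dates $p,r$ of eligibility for promotion and retirement. Put $D^P=I\cap[p,\infty)$, $D_t^P=D^P\cap[\tau_0,t]$ and
\[
H^P(t)=\int_{D_t^P}e^{\beta_0'\tilde x}\,d\Lambda_0^P,\qquad S^P(t)=e^{-H^P(t)} .
\]
Substituting $\widehat\beta$ and $\widehat\Lambda_0^P$ gives $\widehat H^P$ and $\widehat S^P$. The restricted mean tenure as a captain, $E(T^{\mathrm{cap}}|\tilde x,\tilde z)$, and its estimator are
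\[
\mu=\int(1-S^P)S^R\,dt,\qquad \widehat\mu=\int(1-\widehat S^P)\widehat S^R\,dt .
\]
Both integrands vanish before $p$, so the lower limit may equally be written $\max(\tau_0,p)$.

\section{Asymptotic properties}

Write
\[
w_j^P=Y_j^Pe^{\beta_0'X_j},\qquad s^P=Ew_1^P,\qquad \bar x=E(w_1^PX_1)/s^P,\qquad dM_j^P=dN_j^P-w_j^P\,d\Lambda_0^P .
\]
The conditions of Pan and Gastwirth (2013), with their lettering, are as follows.
\begin{itemize}
\item[(a)] The records $O_1,O_2,\ldots$ are independent and identically distributed.
\item[(b)] Given the current covariates, censoring does not change the promotion hazard. In integrated form, for every Borel function $h\ge0$,
\begin{equation}\label{mean}
E\int h\{t,X_1(t)\}\,dN_1^P(t)=E\int h\{t,X_1(t)\}\,w_1^P(t)\,d\Lambda_0^P(t).
\end{equation}
\item[(c)] The same holds for retirement.
\item[(d)] The measures $\Lambda_0^P$ and $\Lambda_0^R$ are finite on $I$.
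\item[(e)] Almost surely, the covariates are bounded on $I$ by a constant.
\item[(f)] The matrix $A^P=E\int(X_1-\bar x)(X_1-\bar x)'w_1^P\,d\Lambda_0^P$ and its counterpart $A^R$ are positive definite.
\end{itemize}
Their variance formula divides by $s^P$ and $s^R$ and is taken to be finite. We state these two requirements explicitly, for $k=P,R$.
\begin{itemize}
\item[(g)] $s^k>0$ almost everywhere on $D^k$ with respect to $\Lambda_0^k$.
\item[(h)] $\int_{D^k}(\tau_1-u)^2\,s^k(u)^{-1}\,d\Lambda_0^k(u)<\infty$.
\end{itemize}
Section 4 shows that consistency fails if (g) is dropped. It also shows that, in the usual martingale formulation with $\mu>0$, (h) is equivalent to finiteness of the asserted variance.

\begin{theorem}
If \textup{(a)--(g)} hold, then $\widehat\mu\to\mu$ almost surely.
\end{theorem}

\begin{theorem}
If \textup{(a)--(h)} hold, then
\[
n^{1/2}(\widehat\mu-\mu)=n^{-1/2}\sum_{j=1}^n\int\xi_j(t)\,dt+o_P(1),
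\]
and this converges in distribution to a normal variable with mean zero and finite variance $E[\{\int\xi_1(t)\,dt\}^2]$. Here
\begin{align*}
\xi_j&=-S^R(\xi_{j1}^P+\xi_{j2}^P)+(1-S^P)(\xi_{j1}^R+\xi_{j2}^R),\\
\xi_{j1}^P(t)&=-S^P(t)\Bigl\{\int_{D_t^P}e^{\beta_0'\tilde x}(\tilde x-\bar x)\,d\Lambda_0^P\Bigr\}'(A^P)^{-1}U_j^P,\qquad
U_j^P=\int(X_j-\bar x)\,dM_j^P,\\
\xi_{j2}^P(t)&=-S^P(t)\int_{D_t^P}e^{\beta_0'\tilde x}\,\frac{dM_j^P}{s^P},
\end{align*}
and the retirement terms are defined in the same way.
\end{theorem}

The limit is a normal variable, rather than a process, because time has been integrated out. The formula for $\xi_j$ differs from the published one in two ways. Sample quantities printed there, and in (f), are replaced by their population values, since a limiting variance cannot depend on $n$. Also, $U_j$ is an integral against $dM_j$, as in Lin and Wei (1989), and not against $dN_j$. Section 4 shows that this correction is needed.

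\section{Discussion}

The proof uses the Cox models only through the mean identity (\ref{mean}). It does not use independence of the two event processes, which matters only for interpreting $\mu$ as a mean tenure. It uses the function $F(x,y)=(1-e^{-x})e^{-y}$ only through bounds on $F$ and its first two derivatives. Taking $F=e^{-x-y}$ or $F=1-e^{-y}$, and integrating from $\max(\tau_0,p)$, therefore gives the corresponding theorems for time as a lieutenant and time in retirement under the same conditions.

Condition (g) cannot be omitted. Suppose the covariates are fixed in time and every employee is censored at the midpoint of $I$. Then (a)--(f) can hold, yet for $p<\tau_1$ increasing the baseline promotion hazard after the midpoint changes $\mu$ without changing the law of the data. No estimator is consistent for both values.

The last two remarks are not used in the proofs. They concern the usual formulation, in which the baselines are continuous, the covariates are predictable, and $M_1^P$ and $M_1^R$ are orthogonal martingales. We use the centered notation of the Appendix, with $g$ as in (\ref{delta}) and $q=\int g\bar x\,d\Lambda$. Under (g), the martingale isometry shows that $E[\{\int\xi_1\,dt\}^2]$, finite or not, is the sum over the two processes of
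\[
\int g^2s^{-1}\,d\Lambda+q'A^{-1}q .
\]
If $\mu>0$, then $|g(u)|$ lies between two positive multiples of $\tau_1-u$ on $D$. For promotion this holds because $S^PS^R$ is bounded below. For retirement it holds because $S^R$ is bounded below and the nondecreasing function $1-S^P$ has an average over $[u,\tau_1]$ at least as large as its average over $I$. Thus (h) holds exactly when the asserted variance is finite. If $\mu=0$, then $\widehat\mu=0$ almost surely and there is nothing to prove.

Finally, consider the published choice $\int(X_1-\bar x)\,dN_1$ in place of $U_1$. Take one covariate that is fixed in time, no delayed entry, and a plaintiff with $p<\tau_1<r$. Both choices have variance $A$, and $U_1$ is uncorrelated with $\int(g/s)\,dM_1$. By (\ref{mean}), the covariance of the published choice with that integral is
\[
-\int\Bigl\{\int_{\tau_0}^t(g/s)\,d\Lambda\Bigr\}\,E\bigl[\{X_1-\bar x(t)\}e^{\beta_0X_1}w_1(t)\bigr]\,d\Lambda(t).
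\]
The expectation is a weighted covariance of $X_1$ and $e^{\beta_0X_1}$, so it has the sign of $\beta_0$. Hence the two variance formulas differ whenever $\beta_0q\ne0$.

\appendix
\section*{Appendix: Proofs of the theorems}

Besides the classical strong law and central limit theorem, two textbook facts are used [Durrett (2019), Chapter 4]. The first is reverse martingale convergence: if the $\sigma$-fields $\mathcal E_n$ decrease and $Q$ is integrable, then $E(Q|\mathcal E_n)\to E(Q|\bigcap_n\mathcal E_n)$ almost surely. The second is Doob's inequality for running means: if $\Gamma_m$ are the partial sums of independent, identically distributed, nonnegative variables, then $E\sup_m(\Gamma_m/m)^4\le(4/3)^4E\Gamma_1^4$.

\subsection*{A.1. Notation and three lemmas}

We treat one process at a time and drop its superscript. Replace $X_j$ by $X_j-\tilde x$ and $d\Lambda_0$ by $d\Lambda=e^{\beta_0'\tilde x}\,d\Lambda_0$. This preserves the conditions and leaves $\widehat\beta$, $H$, $\widehat H$, $M_j$ and $\xi_j$ unchanged. So we may assume $\tilde x=0$, and then $H(t)=\Lambda(D_t)$ and $\widehat H(t)=\widehat\Lambda(D_t)$. Throughout, $n\ge2$, the letter $C$ denotes nonrandom constants that do not depend on $n$ or $t$, and $h$ is a bounded nonrandom function vanishing outside $D$.

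Let $W$, $N$ and $M$ be the sums of $w_j$, $N_j$ and $M_j$ over $j\le n$, and put $d\Lambda_n=dN/W$. Let $\Xb$ and $V$ be the mean and covariance matrix of the $X_j$ under the weights $w_j/W$. Put $v=E\{w_1(X_1-\bar x)(X_1-\bar x)'\}/s$, so that $A=\int vs\,d\Lambda$.

The measure $d\nu=dN_1+w_1\,d\Lambda$ dominates $|dM_1|$, has mass at most $C$, and is carried by $\{Y_1=1\}$. By (\ref{mean}), every process $\phi\ge0$ that is independent of $O_1$ satisfies
\begin{equation}\label{nu}
E\int\phi\,d\nu=2\int(E\phi)\,s\,d\Lambda .
\end{equation}
At each $t$ with $s(t)>0$, apply the strong law to employees $2,3,\ldots$, noting that employee 1 adds only bounded terms to the sums. Let $\phi(t)$ indicate that $s(t)=0$ or that this strong law fails at $t$. Then (\ref{nu}) shows that, almost surely,
\begin{equation}\label{point}
W/n\to s>0,\qquad \Xb\to\bar x,\qquad V\to v\qquad\text{$\nu$-almost everywhere.}
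\end{equation}

To dominate these limits, set $K_n=1+\sum_{j=3}^nY_j$ and $G=\sup_n n/K_n$. Both are independent of $(O_1,O_2)$. By (e),
\begin{equation}\label{low}
W\ge W-w_2\ge K_n/C\quad\text{and}\quad n/W\le CG\qquad\text{on }\{Y_1=1\}.
\end{equation}

\begin{lemma}
At each $t$ with $s(t)>0$, and for $1\le\ell\le4$, we have $EG^\ell\le Cs^{-\ell}$ and $EK_n^{-\ell}\le C(1+ns)^{-\ell}$.
\end{lemma}

\begin{proof}
The trials $Y_3(t),Y_4(t),\ldots$ succeed with probability $y\ge s/C$. Let $\Gamma_m$ be the number of trials needed for $m$ successes. It is a sum of $m$ independent geometric variables, and $E\Gamma_1^4\le24y^{-4}$. The first $n-2$ trials contain only $K_n-1$ successes, so $\Gamma_{K_n}\ge n-1\ge n/2$. Hence $G\le2\sup_m\Gamma_m/m$. Doob's inequality gives the first bound for $\ell=4$, and Jensen's inequality gives it for smaller $\ell$. The second bound follows from $1/K_n\le\min(1,G/n)$.
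\end{proof}

\begin{lemma}
Let $\zeta_{nj}=\psi_n(O_j;\,O_i,\ i\le n,\ i\ne j)$, where $\psi_n$ is symmetric in its last $n-1$ arguments. If $\zeta_{n1}\to\psi(O_1)$ almost surely and $E\sup_n|\zeta_{n1}|<\infty$, then $n^{-1}\sum_j\zeta_{nj}\to E\psi(O_1)$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal E_n$ consist of the events unchanged by permuting the first $n$ records, and put $Q_m=\sup_{n\ge m}|\zeta_{n1}-\psi(O_1)|$. For $n\ge m$, symmetry gives
\[
n^{-1}\sum_j|\zeta_{nj}-\psi(O_j)|=E\bigl\{|\zeta_{n1}-\psi(O_1)|\bigm|\mathcal E_n\bigr\}\le E(Q_m|\mathcal E_n).
\]
By reverse martingale convergence, the upper limit of the left side has mean at most $EQ_m$, which tends to zero by dominated convergence. Now apply the strong law to the $\psi(O_j)$.
\end{proof}

\begin{lemma}
Let $f(t)$ be a Borel function of $t$ and the pairs $\{Y_j(t),Y_j(t)X_j(t)\}$, $j\le n$, that is symmetric in the pairs. Let $f^-$ be its value when $Y_2$ is replaced by zero. Then, if the right side is finite,
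\[
n^{-1}E\Bigl(\int f\,dM\Bigr)^2\le CE\int\{f^2+n(f-f^-)^2\}\,d\nu .
\]
\end{lemma}

\begin{proof}
Put $\zeta_j=\int f\,dM_j$ and $\zeta_1^-=\int f^-\,dM_1$, and define $\zeta_2^-$ by interchanging employees 1 and 2. By the Cauchy--Schwarz inequality,
\[
\zeta_1^2\le C\int f^2\,d\nu,\qquad(\zeta_1-\zeta_1^-)^2\le C\int(f-f^-)^2\,d\nu .
\]
For $j=1,2$, condition on all records other than $O_j$. On $\{Y_j=1\}$ the integrands of $\zeta_j$ and $\zeta_j^-$ are then fixed functions of $\{t,X_j(t)\}$, so both variables have conditional mean zero by (\ref{mean}). Since $\zeta_1^-$ does not involve $O_2$ and $\zeta_2^-$ does not involve $O_1$, the products $\zeta_1^-\zeta_2$, $\zeta_1\zeta_2^-$ and $\zeta_1^-\zeta_2^-$ have mean zero. Therefore
\[
E\zeta_1\zeta_2=E(\zeta_1-\zeta_1^-)(\zeta_2-\zeta_2^-)\le E(\zeta_1-\zeta_1^-)^2 .
\]
The quantity to be bounded equals $E\zeta_1^2+(n-1)E\zeta_1\zeta_2$, so the result follows.
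\end{proof}

\subsection*{A.2. Proof of Theorem 1}

Let $\Psi_n(b)$ be $n^{-1}$ times the partial likelihood score at $\beta_0+b$, and put $A_n=n^{-1}\int V\,dN$. Apply Lemma 2 to the integrals against $dN_j$ of $X_j-\Xb$, $V$, $hn/W$ and $h\Xb n/W$. For $j=1$ they converge by (\ref{point}). By (\ref{low}) they are bounded by a multiple of $1+\int G\,d\nu$, which is integrable by (\ref{nu}) and Lemma 1. Evaluating the limits by (\ref{mean}) and (g) gives, almost surely,
\begin{equation}\label{slln}
\Psi_n(0)\to0,\qquad A_n\to A,\qquad\int h\,d\Lambda_n\to\int h\,d\Lambda,\qquad\int h\Xb\,d\Lambda_n\to\int h\bar x\,d\Lambda .
\end{equation}

The first and second derivatives of $\Xb(t;\beta)$ in $\beta$ are the weighted second and third central moments of bounded covariates. Since $N(I)\le n$,
\begin{equation}\label{taylor}
|\Psi_n(b)-\Psi_n(0)+A_nb|\le C|b|^2 .
\end{equation}
By (\ref{slln}), (\ref{taylor}) and (f), for every small $\varepsilon>0$ we eventually have $b'\Psi_n(b)<0$ on the whole sphere $|b|=\varepsilon$. The log partial likelihood then attains its maximum over the ball at an interior point, which is a root. By concavity its derivative along each ray is nonincreasing, so no root has $|b|\ge\varepsilon$. Thus $\widehat b=\widehat\beta-\beta_0\to0$ almost surely.

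For $|\widehat b|\le1$, the density of $\widehat\Lambda$ with respect to $\Lambda_n$ is
\[
\Bigl\{\sum_j(w_j/W)e^{\widehat b'X_j}\Bigr\}^{-1}=1-\widehat b'\Xb+O(|\widehat b|^2),
\]
where the implied constant depends only on the covariate bound. Hence
\begin{equation}\label{breslow}
\int h\,d\widehat\Lambda=\int h\,d\Lambda_n-\widehat b'\int h\Xb\,d\Lambda_n+O\Bigl(|\widehat b|^2\int|h|\,d\Lambda_n\Bigr).
\end{equation}
With $h=\ind_{D_t}$, (\ref{slln}) and (\ref{breslow}) give $\widehat H(t)\to H(t)$ almost surely for each $t$. By Fubini's theorem, almost surely this holds for almost every $t$, for both processes. Bounded convergence gives $\widehat\mu\to\mu$. \qed

\subsection*{A.3. Proof of Theorem 2}

\textit{The regression coefficient.} Since $\sum_j(X_j-\Xb)w_j=0$,
\[
n\Psi_n(0)=\sum_jU_j-\int(\Xb-\bar x)\,dM .
\]
On $\{Y_1=1\}$, (\ref{low}) gives $|\Xb-\Xb^-|=w_2|X_2-\Xb^-|/W\le C/K_n$. Apply Lemma 3 to each coordinate of $\Xb-\bar x$, and then use (\ref{nu}) and Lemma 1:
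\[
n^{-1}E\Bigl|\int(\Xb-\bar x)\,dM\Bigr|^2\le CE\int|\Xb-\bar x|^2\,d\nu+C\int\frac{ns}{(1+ns)^2}\,d\Lambda .
\]
Both terms tend to zero by bounded convergence, the first by (\ref{point}). The $U_j$ are bounded with mean zero, so $\Psi_n(0)=O_P(n^{-1/2})$. Also $\Psi_n(0)=A\widehat b+o(|\widehat b|)$ almost surely, by (\ref{slln}) and (\ref{taylor}). Therefore
\begin{equation}\label{coef}
n^{1/2}\widehat b=A^{-1}n^{-1/2}\sum_jU_j+o_P(1).
\end{equation}

\textit{The baseline hazard.} Let $\kappa$ be either $0$ or $1/s$. Since $dN=dM+W\,d\Lambda$,
\begin{align*}
\rho_n(h,\kappa)&:=n^{1/2}\int h\,d(\Lambda_n-\Lambda)-n^{-1/2}\int h\kappa\,dM\\
&\phantom{:}=n^{-1/2}\int h\Bigl(\frac nW-\kappa\Bigr)dM-n^{1/2}\int h\ind\{W=0\}\,d\Lambda .
\end{align*}
Apply Lemma 3 to the first term on the last line, with $f=h(n/W-\kappa)$. On $\{Y_1=1\}$, (\ref{low}) gives $|f-f^-|\le Cn|h|Y_2/K_n^2$. Here $Y_2$ is independent of $K_n$ and $EY_2\le Cs$. So (\ref{nu}) and Lemma 1 yield
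\[
nE\int(f-f^-)^2\,d\nu\le C\int\frac{n^3s^2h^2}{(1+ns)^4}\,d\Lambda\le C\int\frac{nh^2}{(1+ns)^2}\,d\Lambda .
\]
The mean square of the second term has the same bound, by the Cauchy--Schwarz inequality, $\ind\{W=0\}\le K_n^{-2}$ and Lemma 1. Hence
\begin{equation}\label{key}
E\rho_n(h,\kappa)^2\le CE\int h^2\Bigl(\frac nW-\kappa\Bigr)^2d\nu+C\int\frac{nh^2}{(1+ns)^2}\,d\Lambda ,
\end{equation}
with $C$ independent of $h$. For $\kappa=0$, the first term is at most $C\int n^2sh^2(1+ns)^{-2}\,d\Lambda$, again by (\ref{nu}), (\ref{low}) and Lemma 1. Dividing by $n$ gives
\begin{equation}\label{mse}
E\Bigl\{\int h\,d(\Lambda_n-\Lambda)\Bigr\}^2\le C\int\frac{h^2}{1+ns}\,d\Lambda .
\end{equation}
Now take $\kappa=1/s$ and suppose $\int h^2s^{-1}\,d\Lambda<\infty$. The two integrands in (\ref{key}) tend to zero, by (\ref{point}) and (g). They are dominated by $Ch^2(G^2+s^{-2})$ and $h^2/s$, respectively, and the former is integrable by (\ref{nu}) and Lemma 1. Dominated convergence gives
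\begin{equation}\label{lin}
n^{1/2}\int h\,d(\Lambda_n-\Lambda)=n^{-1/2}\sum_j\int\frac hs\,dM_j+o_P(1).
\end{equation}

\textit{The restricted mean.} The function $F(x,y)=(1-e^{-x})e^{-y}$ has bounded second derivatives on $[0,\infty)^2$. Its partial derivatives at $(H^P,H^R)$ are $a^P=S^PS^R$ and $a^R=-(1-S^P)S^R$. Taylor's formula and Fubini's theorem give
\begin{equation}\label{delta}
\begin{split}
\widehat\mu-\mu&=\sum_{k=P,R}\Bigl[\int g^k\,d(\widehat\Lambda^k-\Lambda^k)+O\Bigl\{\int(\widehat H^k-H^k)^2\,dt\Bigr\}\Bigr],\\
g^k(u)&=\ind_{D^k}(u)\int_u^{\tau_1}a^k(t)\,dt .
\end{split}
\end{equation}
Drop $k$ again. By (\ref{slln}), (\ref{breslow}) and (\ref{coef}), $\sup_t|\widehat H(t)-\Lambda_n(D_t)|=O_P(n^{-1/2})$. By (\ref{mse}) with $h=\ind_{D_t}$,
\[
n^{1/2}E\int\{\Lambda_n(D_t)-\Lambda(D_t)\}^2\,dt\le C\int_D\frac{n^{1/2}(\tau_1-u)}{1+ns(u)}\,d\Lambda(u).
\]
The last integrand tends to zero and is at most $(\tau_1-u)s(u)^{-1/2}$, which is integrable by (d), (h) and the Cauchy--Schwarz inequality. The remainder in (\ref{delta}) is therefore $o_P(n^{-1/2})$.

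Since $|g(u)|\le\tau_1-u$, condition (h) gives $\int g^2s^{-1}\,d\Lambda<\infty$. Combining (\ref{slln}), (\ref{breslow}), (\ref{coef}) and (\ref{lin}) with $h=g$,
\[
n^{1/2}\int g\,d(\widehat\Lambda-\Lambda)=n^{-1/2}\sum_j\Bigl\{\int\frac gs\,dM_j-\Bigl(\int g\bar x\,d\Lambda\Bigr)'A^{-1}U_j\Bigr\}+o_P(1).
\]
The summands have mean zero by (\ref{mean}). They have finite variance because $U_j$ is bounded and, by (\ref{nu}),
\[
E\Bigl(\int\frac gs\,dM_1\Bigr)^2\le CE\int\frac{g^2}{s^2}\,d\nu=2C\int\frac{g^2}{s}\,d\Lambda .
\]
As $E\int s^{-1}\,d\nu<\infty$, Fubini's theorem shows that the $j$th summand equals $-\int(a/S)(\xi_{j1}+\xi_{j2})\,dt$. The promotion and retirement summands thus add up to $\int\xi_j\,dt$. This proves the expansion, and the classical central limit theorem completes the proof. \qed

\end{document}
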